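# Multiplicative Coresets of Nearly Optimal Size for Learning Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset for dictionary learning is a weighted sample of the input signals that gives the cost of every dictionary up to a factor $1\pm\varepsilon$. Earlier constructions have additive error, restrict the dictionaries, or have exponential size. When every signal has a hard sparsity limit, no small coreset exists, even for three atoms. We show that small coresets always exist when sparsity is penalized instead, and we nearly determine their size. For $n$ signals in $\mathbb R^d$ and $k$ atoms, put $r=\min(d,k)$. The $\ell_0$ penalty admits coresets of size $\tilde O(kr^3/\varepsilon^2)$, and the $\ell_1$ penalty admits coresets of size $\tilde O(kr^2\log n/\varepsilon^2)$. They are computed in polynomial time, with no initial dictionary and no assumption on the signals or atoms. For polynomially small $\varepsilon$ and $d$ not too small, both sizes are optimal up to a factor $k^{o(1)}$, and the lower bounds apply to the number of bits in any summary. We also obtain a coreset that preserves, for every dictionary, the whole trade-off between error and average sparsity.

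**Key words:** dictionary learning, coresets, K-SVD, LASSO, lower bounds

## 1 Introduction

Dictionary learning seeks $k$ vectors, called atoms, such that each signal in a large collection is close to a combination of a few of them. The signals are the columns of $Y\in\mathbb R^{d\times n}$ and the atoms are the columns of $D\in\mathbb R^{d\times k}$. The K-SVD algorithm [1] addresses the constrained problem

$$\min_{D,X}\|Y-DX\|_F^2\quad\text{subject to}\quad\|x_i\|_0\le T_0\text{ for all }i.\tag{1}$$

The other standard formulation charges for sparsity:

$$\min_{D,X}\|Y-DX\|_F^2+\lambda\sum_i\|x_i\|_p,\qquad p\in\{0,1\}.\tag{2}$$

The $\ell_0$ penalty appears in K-SVD denoising [8]. The $\ell_1$ penalty gives LASSO sparse coding [18].

Feldman, Feigin and Sochen [9] proposed to replace $Y$ by a *coreset*, a small weighted sample on which every dictionary has nearly its true cost. Their goal was a factor $1\pm\varepsilon$ with a size independent of $n$, for K-SVD and also for its LASSO variant. Their multiplicative guarantee needs an approximately optimal dictionary $D_0$, and it covers only queries that do at least as well as $D_0$ on every signal. Without approximate optimality, their error is $\varepsilon$ times the cost of $D_0$. This can far exceed the cost of a good dictionary.

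This paper determines when the multiplicative guarantee can hold for all dictionaries, and how large the coreset must be.

## 2 Our contribution

For problem (1), a coreset may have to contain every signal (Proposition 1). For problem (2) we prove the following bounds on the worst-case size, where $r=\min(d,k)$.

| Penalty | Upper bound (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|
| $\ell_0$ | $O(kr^3\varepsilon^{-2}\log(k/\varepsilon))$ | $\Omega(kr^3\varepsilon^{-2}/\log^{11}k)$ |
| $\ell_1$ | $O(kr^2\varepsilon^{-2}\log(k/\varepsilon)\log n)$ | $k^{1-o(1)}r^2\varepsilon^{-2}\log n$ |

To our knowledge, these are the first multiplicative coresets of polynomial size for unrestricted sparse dictionary learning. In high dimension their sizes are essentially $k^4/\varepsilon^2$ and $k^3\log n/\varepsilon^2$.

The lower bounds show that counting parameters gives the wrong answer. A square dictionary has $k^2$ entries, but its coresets need about $k^4$ or $k^3$ signals. They also separate the two penalties: the size is independent of $n$ for $\ell_0$, and must grow with $n$ for $\ell_1$.

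The upper bounds hold for all parameters. The lower bounds require $d$ and $1/\varepsilon$ to exceed an explicit quantity of order $k^{o(1)}$, and $1/\varepsilon\le k^{O(1)}$. We do not claim optimality for constant $\varepsilon$ or constant $d$.

## 3 Dictionaries, subspaces and earlier coresets

**Projective clustering.** Problem (1) fits $\binom{k}{T_0}$ subspaces to the signals. Projective clustering has multiplicative coresets for bounded integer input [25, 23], and Dexter et al. [7] applied them to (1). Their size bounds are exponential in the number of subspaces. For real input, Har-Peled [14] ruled out coresets for two slabs in $\mathbb R^3$. The same kind of obstruction occurs with three atoms.

**Proposition 1.** *Let $d=k=3$ and $T_0=2$. For every $n$ there are $n$ signals such that any weighted subset approximating the cost in (1) within $1\pm\frac12$, for all $D$, contains all of them.*

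*Proof.* Let $y_j=(10^{-j},10^j,0)$. Given $i$, let $D$ be the basis dual to $(\eta10^i,0,1)$, $(0,\eta10^{-i},1)$, $(1,0,0)$. Its pairs of atoms span the planes with these three normals. As $\eta\to0$, the squared error of $y_j$ divided by $\eta^2$ tends to $100^{-|i-j|}$. These limits sum to a number in $[1,101/99]$, so the weight of $y_i$ is at most $2$. This holds for every $i$. If $y_i$ had weight zero, the limiting weighted cost of its query would be at most $4/99<1/2$. ∎

**Sensitivity sampling.** Our algorithms sample by importance, as in [16, 10]. The peeling in Algorithm 2 follows Varadarajan and Xiao [25]. A similar factor $\log n$ appears for Huber regression [19].

For a single subspace, dimension-free coresets are known [11, 17]. Lin, Mirrokni and Woodruff [17] analyze theirs by a low-rank split and vector contraction, and Lemma 3 uses both ideas. Regularization is known to make coresets possible for some other losses [22]. Coresets for regularized regression [6] concern one coefficient vector shared by all the data, whereas in (2) each signal has its own.

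**Uniform sampling.** Generalization bounds for dictionary learning [24, 13] give additive error under boundedness or tail assumptions on the signals. They give no multiplicative guarantee when the cost is small or is dominated by rare signals.

## 4 Coresets for penalized dictionaries

We identify a matrix with the multiset of its columns, and write $\|\cdot\|$ for the Euclidean norm. Logarithms are binary, $n\ge2$, and $\varepsilon,\delta\in(0,\frac12]$. For a set $C$ with nonnegative weights $w$, define

$$\operatorname{err}_\lambda(y,D)=\min_{x\in\mathbb R^k}\|y-Dx\|^2+\lambda\|x\|_p,\qquad \operatorname{cost}_\lambda(C,D)=\sum_{y\in C}w(y)\operatorname{err}_\lambda(y,D).$$

The input has unit weights. A weighted subset $C$ of $Y$ is an *$\varepsilon$-coreset* for $\lambda>0$ if

$$|\operatorname{cost}_\lambda(C,D)-\operatorname{cost}_\lambda(Y,D)|\le\varepsilon\operatorname{cost}_\lambda(Y,D)\quad\text{for every }D\in\mathbb R^{d\times k}.$$

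Note that $\operatorname{err}_0$ is the squared distance to the span of $D$, which has dimension at most $r$. We use four facts, omitting $D$ from the notation.

- **(E1)** $\operatorname{err}_0(y)\le\operatorname{err}_\lambda(y)\le\|y\|^2$, and $\sqrt{\operatorname{err}_\lambda}$ is $1$-Lipschitz.
- **(E2)** If $\Pi$ projects orthogonally onto a subspace containing the atoms, then $\operatorname{err}_\lambda(y)=\operatorname{err}_\lambda(\Pi y)+\|y-\Pi y\|^2$.
- **(E3)** $\operatorname{err}_0(\sum_i a_iz_i)\le\|a\|^2\sum_i\operatorname{err}_0(z_i)$. For $p=1$, the same holds for $\operatorname{err}_\lambda$ with the factor $\max(1,\|a\|^2)$.
- **(E4)** For $p=0$, $\min(\|y\|^2,\lambda)\le\operatorname{err}_\lambda(y)\le\operatorname{err}_0(y)+r\min(\|y\|^2,\lambda)$.

The first two are immediate. For (E3), combine the optimal codes with coefficients $a_i$ and use Cauchy–Schwarz. For (E4), a nonzero code pays at least $\lambda$. The upper bound uses either the zero code or a basis of the span.

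## 5 Why multiplicative error?

**Constrained optimization.** Take any family of dictionaries, such as those with unit or nonnegative atoms. A minimizer on the coreset is a $\frac{1+\varepsilon}{1-\varepsilon}$-approximate minimizer on $Y$. The family may be chosen after the sampling.

**Average sparsity.** Let $p=0$. Define $\mathcal E(C,D,T)$ as the least expected value of $\sum w(y)\|y-Dx_y\|^2$ over random codes for which $\sum w(y)\|x_y\|_0$ has expectation at most $T$. This is a linear program over distributions on supports, and a basic solution randomizes at most one signal. For $C=Y$ and $T=nT_0$, it is the cost in (1) with the sparsity limit imposed on average.

**Proposition 2.** *If $C$ is an $\varepsilon$-coreset for all $\lambda>0$, then for all $D$ and $T\ge0$,*

$$\mathcal E(C,D,(1+\varepsilon)T)\le(1+\varepsilon)\mathcal E(Y,D,T),\qquad \mathcal E(C,D,(1-\varepsilon)T)\ge(1-\varepsilon)\mathcal E(Y,D,T).$$

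*Proof.* By duality, $\mathcal E(C,D,T)=\sup_{\lambda>0}(\operatorname{cost}_\lambda(C,D)-\lambda T)$. Insert the coreset inequalities. ∎

Theorem 1(ii) supplies such a $C$. Thus the obstruction of Proposition 1 disappears when sparsity is averaged and relaxed by $1\pm\varepsilon$.

**Streaming.** Algorithm 1 and its proof apply to weighted input. One uses the columns $\sqrt{w_i}\,y_i$ in the SVD and sets $m_i=w_i\min(\|y_i\|^2,\lambda)$. Merge-and-reduce [3] then gives streaming and parallel versions for $p=0$, as in [9].

## 6 Coreset for one dictionary query

We first bound the contribution of one signal to the cost. Zero signals are discarded.

> **Algorithm 1** $\texttt{Sample}(Y,\lambda,c)$, for $p=0$.
>
> 1. Compute a best approximation $Y_r$ of rank at most $r$ by SVD. Let $h_i$ be the squared norm of row $i$ in its matrix of right singular vectors, and let $e_i$ be column $i$ of $Y-Y_r$.
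> 2. With $m_i=\min(\|y_i\|^2,\lambda)$ and $0/0=0$, put
> $$s_i=2h_i+\frac{2\|e_i\|^2}{\sum_j\|e_j\|^2}+\frac{r\,m_i}{\sum_jm_j},\qquad \operatorname{pr}_i=\frac{s_i}{\sum_js_j}.$$
> 3. Return $c$ independent draws from $\operatorname{pr}$, where a draw of $y_i$ has weight $1/(c\operatorname{pr}_i)$.

**Lemma 1.** *For $p=0$ and every $D$, $\operatorname{err}_\lambda(y_i,D)\le5r\operatorname{pr}_i\operatorname{cost}_\lambda(Y,D)$.*

*Proof.* We have $y_i-e_i=Ya$ with $\|a\|^2=h_i$. By (E1), (E3) and (E4),

$$\operatorname{err}_\lambda(y_i,D)\le2h_i\operatorname{cost}_0(Y,D)+2\|e_i\|^2+rm_i.$$

Both $\sum_j\|e_j\|^2$ and $\sum_jm_j$ are at most $\operatorname{cost}_\lambda(Y,D)$. Hence the right side is at most $s_i\operatorname{cost}_\lambda(Y,D)$. Finally, $\sum_is_i\le3r+2\le5r$. ∎

The second construction does not depend on $\lambda$. It uses *volumetric spanners* [4, Theorem 3.6]: among finitely many vectors spanning dimension $e$, one can find in polynomial time at most $3e$ that express each of the others with a coefficient vector of norm at most $1$.

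**Lemma 2.** *In any set $Z$ of more than $9r$ signals, one can find in polynomial time a subset $L$ of size $9r$ such that, for both penalties and all $D,\lambda$,*

$$\operatorname{err}_\lambda(y,D)\le115\operatorname{cost}_\lambda(L,D)\qquad(y\in Z\setminus L).$$

*Proof.* If $Z$ has rank at most $2r$, put $B=\emptyset$, $\Pi=I$ and $\sigma=0$. Otherwise use local search to find $2r$ independent signals $B$ whose squared volume no single swap more than doubles. Let $\Pi$ project onto their span, let $\Gamma$ be their Gram matrix, and let $\sigma$ be the sum of its $r$ smallest eigenvalues. Then $\sigma\le\operatorname{cost}_0(B,D)$.

For $y\in Z$ and $b\in B$, local optimality gives

$$\|y-\Pi y\|^2\le\operatorname{dist}^2(y,\operatorname{span}(B\setminus b))\le2/(\Gamma^{-1})_{bb}.$$

Since $\operatorname{tr}\Gamma^{-1}\ge r^2/\sigma$, it follows that $\|y-\Pi y\|^2\le4\sigma/r$.

Choose $S\subseteq Z$, with $|S|\le6r$, so that $\Pi S$ is a volumetric spanner of $\Pi Z$. Every $y\in Z$ then equals $\sum_{z\in S}a_zz+e$ with $\|a\|\le1$ and $\Pi e=0$. Cauchy–Schwarz gives

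$$\|e\|^2\le2(6r+1)\cdot4\sigma/r\le56\sigma.$$

Let $L$ consist of $B$, $S$ and the $r$ longest signals, padded to size $9r$. If $p=1$ or $\lambda=0$, then (E1) and (E3) give

$$\operatorname{err}_\lambda(y,D)\le2\operatorname{cost}_\lambda(S,D)+112\sigma\le114\operatorname{cost}_\lambda(L,D).$$

For $p=0$, (E4) adds $r\min(\|y\|^2,\lambda)$ to the bound for $\lambda=0$. When $y\notin L$, this term is at most the cost of the $r$ longest signals. ∎

> **Algorithm 2** $\texttt{Peel}(Y,c)$, for $p\in\{0,1\}$.
>
> 1. Remove layers $L_1,L_2,\dots$ from $Y$ by Lemma 2. When at most $9r$ signals remain, they form the last layer.
> 2. Let $Y^{(j)}$ be the union of the layers $L_i$ with $2^j\le i<2^{j+1}$.
> 3. Return $Y^{(0)}$ with unit weights, together with $c$ independent uniform draws from each other nonempty group $Y^{(j)}$, weighted by $|Y^{(j)}|/c$.

For $j\ge1$, each of the $2^{j-1}$ layers of $Y^{(j-1)}$ bounds the error of every signal in $Y^{(j)}$. Also $|Y^{(j)}|\le9r2^j$. Therefore

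$$|Y^{(j)}|\max_{y\in Y^{(j)}}\operatorname{err}_\lambda(y,D)\le\kappa\operatorname{cost}_\lambda(Y^{(j-1)},D),\qquad\kappa:=2070\,r.\tag{3}$$

For one fixed query, Bernstein's inequality would now suffice.

## 7 Coreset for every dictionary query

Put $H_p=kr^{2-p}\log(k/\varepsilon)$. Let $A_0$ be a sufficiently large absolute constant.

**Theorem 1.** *Let $Y\in\mathbb R^{d\times n}$ be arbitrary. Each of the following holds with probability at least $1-\delta$.*

*(i) For $p=0$, $\lambda>0$ and $c\ge A_0r\varepsilon^{-2}(H_0+\log\frac1\delta)$, Algorithm 1 returns an $\varepsilon$-coreset for $\lambda$.*

*(ii) For $p\in\{0,1\}$ and $c\ge A_0r\varepsilon^{-2}(H_p+\log\frac{\log n}\delta)$, Algorithm 2 returns $O(c\log n)$ signals that form an $\varepsilon$-coreset for all $\lambda>0$ simultaneously.*

*Moreover, a coreset as in (ii) of size $O(rH_p\varepsilon^{-2}\log n)$ always exists.*

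Both parts rest on the following lemma. It places no bound on the dimension, the norms of the atoms, or the conditioning of $D$.

**Lemma 3.** *Let $P$ be a distribution whose support is a finite set $Z$ of pairs $z=(y,\tau)\in\mathbb R^d\times(0,\infty)$, with $\tau=1$ if $p=1$. Let $P_c$ be the empirical distribution of $c$ independent draws, where $c$ is at least a sufficiently large constant times $r\varepsilon^{-2}(H_p+\log\frac1\delta)$. With probability at least $1-\delta$, all the functions $f(y,\tau)=\operatorname{err}_{\tau\lambda}(y,D)$, for all $D$ and $\lambda>0$, satisfy*

$$|P_cf-Pf|\le\varepsilon\Big(Pf+\frac1\kappa\max_Zf\Big).$$

*Proof.* Ignore functions that vanish on $Z$. Put $\theta^{-2}=Pf+\max_Zf/\kappa$ and $g=\theta^2f$. Then $Pg\le1$, and $0\le g\le\kappa$ on $Z$. After rescaling $\varepsilon$, it suffices to prove that $\Delta:=\sup_g|P_cg-Pg|$ is $O(\varepsilon)$.

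*Step 1: splitting the signals.* If $d\le3k$, put $V=\mathbb R^d$ and $k'=0$. Otherwise put $k'=k=r$, and let $V$ be the sum of two $k$-dimensional subspaces. The first minimizes the $P$-average squared distance to the signals, and the second minimizes the maximum distance.

Write $y=v+u$ with $v\in V$ and $u\perp V$. By (E1), every query satisfies

$$\theta^2P\|u\|^2\le1,\qquad\theta^2\max_Z\|u\|^2\le\kappa.\tag{4}$$

For each query, choose $U\in\mathbb R^{d\times k'}$ with orthonormal columns, orthogonal to $V$, such that $E=V\oplus\operatorname{span}U$ contains the atoms. Note that $\dim E\le3r$. For $\omega$ in the ball $\mathcal B\subseteq\mathbb R^{k'}$ of radius $\sqrt\kappa$, define

$$\Phi_g(z,\omega)=g(v+U\omega/\theta,\tau).$$

By (E2),

$$g(z)=\Phi_g(z,\theta U^Tu)-\|\theta U^Tu\|^2+\theta^2\|u\|^2.\tag{5}$$

The function $\sqrt{\Phi_g(z,\cdot)}$ is $1$-Lipschitz, and is at most $\sqrt\kappa$ at $\theta U^Tu\in\mathcal B$. So on $\mathcal B$, the function $\Phi_g(z,\cdot)$ is bounded by $9\kappa$ and is $6\sqrt\kappa$-Lipschitz.

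*Step 2: a finite partition.* Fix the sample $z_1,\dots,z_c$. We claim that the queries split into $M$ classes, with $\log M=O(H_p+rk\log c)$, such that within each class

$$|\Phi_g(z_i,\omega)-\Phi_{g'}(z_i,\omega)|\le\varepsilon\qquad(i\le c,\ \omega\in\mathcal B).\tag{6}$$

Give $E$ coordinates using a fixed orthonormal basis of $V$ followed by the columns of $U$.

Suppose $p=0$. In these coordinates,

$$\Phi_g(z,\omega)=\min_S\Big[\operatorname{dist}^2\big((\theta v,\omega),\operatorname{span}D_S\big)+\tau\theta^2\lambda|S|\Big],$$

where $S$ ranges over independent sets of atoms, so $|S|\le r$. There are $O(rk)$ parameters: the coordinates of $D$, and the numbers $\theta$ and $\theta^2\lambda$. Each squared distance is a ratio of Gram determinants. Hence the comparison of $\Phi_g(z,\omega)$ with a given threshold is determined by the signs of at most $2(k+1)^r$ polynomials of degree $O(r)$ in the parameters.

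Let $z$ range over the sample, $\omega$ over an $\varepsilon/(24\sqrt\kappa)$-net of $\mathcal B$, and the threshold over the multiples of $\varepsilon/2$ in $[0,9\kappa+1]$. This gives $c(k/\varepsilon)^{O(r)}$ polynomials. A family of $s$ polynomials of degree $q$ in $N$ variables has at most $O(sq)^N$ sign patterns [26, 21]; see [12] for this use of the bound. The sign patterns are the required classes.

Suppose $p=1$. Choose a maximum-volume basis among the vectors $v$. By Cramer's rule, every $v$ has coefficients in $[-1,1]$ in this basis. Append the columns of $\sqrt\kappa\,U/\theta$ to obtain $b_1,\dots,b_e$, where $e\le3r$ and $g(b_i)\le9\kappa$.

Put $\Psi_g(a)=g(\sum a_ib_i)$. Then $\Phi_g(z,\omega)=\Psi_g(a)$ for a point $a\in[-1,1]^e$ that does not depend on $g$. The function $\Psi_g$ is convex, and by (E3) it is at most $k^{O(1)}$, up to a constant factor, on $[-2,2]^e$. It is therefore $\operatorname{poly}(k)$-Lipschitz on $[-\frac32,\frac32]^e$. Moreover,

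$$\Psi_g(a)=\min\{\|\xi\|^2+\|x\|_1:(a,\xi,x)\in\mathcal L_g\},$$

where $\mathcal L_g$ is the linear subspace defined by $\xi=\theta\sum a_ib_i-Dx/(\theta\lambda)$, in the coordinates of $E$. It has codimension at most $3r$ in a fixed space of dimension at most $7k$.

Classify the queries by rounding an orthonormal basis of $\mathcal L_g^\perp$ to precision $\eta$. There are $(1/\eta)^{O(rk)}$ classes. An optimal triple $(a,\xi,x)$ has norm $\operatorname{poly}(k)$. If $g'$ is in the same class, projecting this triple onto $\mathcal L_{g'}$ moves it by at most $\operatorname{poly}(k)\eta$. Together with the Lipschitz bound, this gives $\Psi_{g'}(a)\le\Psi_g(a)+\operatorname{poly}(k)\eta$. By symmetry, taking $\eta$ to be a large constant power of $\varepsilon/k$ proves (6).

*Step 3: averaging.* We use symmetrization, the Sudakov–Fernique comparison, Gaussian concentration and Bousquet's inequality; see [5]. Let $\gamma_i\in\mathbb R$ and $\gamma_i'\in\mathbb R^{k'+1}$ be independent standard Gaussians.

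Fix a class and a representative $g_0$. Replacing $\Phi_g$ by $\Phi_{g_0}$ in (5) shows that $g(z_i)$ is within $\varepsilon$ of a fixed $10\sqrt\kappa$-Lipschitz function of

$$\omega_i(g)=(\theta U^Tu_i,\ \theta\|u_i\|).$$

Sudakov–Fernique and $\|U\|_F^2=k'$ give the following, with suprema over the class:

$$\mathbb E_\gamma\sup_g\sum_i\gamma_ig(z_i)\le c\varepsilon+10\sqrt\kappa\,\mathbb E\sup_g\sum_i\langle\gamma_i',\omega_i(g)\rangle\le c\varepsilon+10\sqrt\kappa(k'+1)\Big(\frac{\sum_i\|u_i\|^2}{P\|u\|^2}\Big)^{1/2}.$$

The last step uses Cauchy–Schwarz and (4). The last term is absent if $u\equiv0$. The bound is the same for all classes, and its mean over the sample is $c\varepsilon+O(r\sqrt{\kappa c})$.

The supremum over each class is Lipschitz in $\gamma$ with constant $\sqrt{\kappa c(1+\Delta)}$, because $\sum_ig(z_i)^2\le\kappa c\,P_cg$. Maximizing over the classes, with the zero function as one more class, therefore adds $O(\sqrt{\kappa c(1+\Delta)\log(M+1)})$. Symmetrization yields

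$$\mathbb E\Delta=O\Big(\varepsilon+r\sqrt{\kappa/c}+\sqrt{\kappa(1+\mathbb E\Delta)\log(M+1)/c}\Big).$$

Our choice of $c$ makes $\kappa(r^2+\log(M+1))/c=O(\varepsilon^2)$, so $\mathbb E\Delta=O(\varepsilon)$. Every $g$ has range and variance at most $\kappa$. By Bousquet's inequality, with probability at least $1-\delta$,

$$\Delta=O\Big(\mathbb E\Delta+\sqrt{\kappa\log(1/\delta)/c}+\kappa\log(1/\delta)/c\Big)=O(\varepsilon).\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 3 with accuracy $\varepsilon/2$.

For (i), give probability $\operatorname{pr}_i$ to $z_i=(y_i/\sqrt{\operatorname{pr}_i},\,1/\operatorname{pr}_i)$. Then $f(z_i)=\operatorname{err}_\lambda(y_i,D)/\operatorname{pr}_i$, so $Pf$ and $P_cf$ are the costs of $Y$ and of the sample. Lemma 1 gives $\max f\le\kappa Pf$.

For (ii), use the uniform distribution on each group, with failure probability $\delta/\log n$. By (3), the error in group $j\ge1$ is at most

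$$\tfrac\varepsilon2\big(\operatorname{cost}_\lambda(Y^{(j)},D)+\operatorname{cost}_\lambda(Y^{(j-1)},D)\big).$$

Sum over $j$. For the final assertion, use failure probability $1/2$ and choose a successful sample in each group. ∎

## 8 Coresets vs. arbitrary summaries

**Theorem 2.** *For every $\alpha\ge1$ there is a constant $A$ such that the following holds for $k\ge A$, $\lambda>0$ and $\varepsilon\ge k^{-\alpha}$.*

*(i) Let $p=0$, $d\ge A\log^3k$ and $\varepsilon\le1/(A\log^2k)$. For some input of $k^{O(1)}$ signals, every $\varepsilon$-coreset has size $\Omega(kr^3\varepsilon^{-2}/\log^{11}k)$.*

*(ii) Let $p=1$ and $\Xi=\exp(A\sqrt{\log k}\log\log k)$. If $d\ge\Xi$, $\varepsilon\le1/\Xi$ and $n\ge k^A$, then for some input of $n$ signals, every $\varepsilon$-coreset has size $\Omega(kr^2\varepsilon^{-2}\log n/\Xi)$.*

*The same bounds hold for the worst-case number of bits in any summary from which the cost of every dictionary can be estimated within $1\pm\varepsilon$.*

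In this section, constants may depend on $\alpha$, and $t=\lceil2\alpha\rceil+1$.

The idea is to store a large table in a dictionary. A signal of dimension $O(\log k)$ acts as an address, and its cost reveals one entry. The address space is so small that about $r/\log k$ independent copies of it fit in $\mathbb R^d$.

### 8.1 Programs and boxes

A *program* is a system of at most $r/2$ homogeneous linear equations. Its unknowns are an input $y\in\mathbb R^m$, a vector $x$ of at most $k/2$ *paid* variables, and any number of free variables. We require that $x$ determines $y$ on the solution space. The *value* $\nu(y)$ is the minimum of $\|x\|_p$ over solutions with input $y$.

Eliminating the free variables turns a program into

$$y=D_1x,\qquad D_2x=0,$$

where $D_2$ has at most $r/2$ rows.

We take $m=\ell+1$ with $\ell=\Theta(\log k)$. Each $a\in[M]^t$ will have its own *address* $\langle a\rangle\in\{1\}\times\{0,1\}^\ell$. The first coordinate $y_0$ supplies the constants in the equations. A *box* is a product $X=X_1\times\dots\times X_t\subseteq[M]^t$.

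**Lemma 4.** *Let $B\le M$, $I=[M]\times[B]^{t-1}$ and $\beta=B^{(t-1)/2}$. Suppose at least a quarter of the entries of $u\in\mathbb R^I$ have magnitude at least $1$. Then some box $X\subseteq I$ has $|\sum_{a\in X}u_a|\ge c_t|I|/\beta$, where $c_t=6^{-t}/2$.*

*Proof.* In each of the last $t-1$ coordinates, give the values independent random signs. Multiply each entry by the product of its $t-1$ signs.

Fix the first coordinate $i$, and suppose its slice has $n_i\le\beta^2$ entries of magnitude at least $1$. The signed sum $F_i$ of this slice is a multilinear polynomial of degree $t-1$. Bonami's inequality $\mathbb EF_i^4\le9^{t-1}(\mathbb EF_i^2)^2$ [20] and Hölder's inequality give

$$\mathbb E|F_i|\ge3^{1-t}\sqrt{n_i}\ge3^{1-t}n_i/\beta.$$

Fix signs for which $\sum_i|F_i|\ge3^{1-t}|I|/(4\beta)$, and give $i$ the sign of $F_i$. The signs partition $I$ into $2^t$ boxes, one of which has the required sum. ∎

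### 8.2 A table for the $\ell_0$ penalty

We store about $r$ bits in each of about $kr$ real numbers. Extracting many bits from a real parameter is a familiar device in VC-dimension bounds [2]. Here the extraction must remain correct when a code uses many additional atoms.

**Lemma 5.** *Under the hypotheses of Theorem 2(i), there are $M\ge k$ with $M=\Theta(kr^2/\log^6k)$, an integer $G=\Theta(r/\log^2k)$, and addresses with the following property. For every box $X$ there are two programs whose values on addresses are at most $r$ and satisfy*

$$\nu'(\langle a\rangle)-\nu(\langle a\rangle)=G\cdot\mathbf 1[a\notin X].$$

*Proof.* Choose powers of two $J\in(\frac k{8t},\frac k{4t}]$ and $K=\Theta(r/\log^3k)$, the latter with a sufficiently small constant. Put $M=JK^2$. Each coordinate of $a$ is a triple $(j,i,l)$ with $0\le j<J$ and $0\le i,l<K$, written in binary. Thus $\ell=t\log M$. Put $G=\ell K$ and $\pi=8\ell G$.

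*Bundles.* A *bundle* of length $\pi$ holding $z\in\mathbb R^w$, where $w\le\pi$, consists of the paid variables $\sum_{h=1}^wz_hi^{h-1}$ for $i=1,\dots,\pi$. These variables determine $z$. If $z\ne0$, the bundle costs at least $\pi-w+1$. If also $z\ge0$, it costs exactly $\pi$.

*Switches.* A *switch* for the bit $y_b$ receives a vector $v$ and splits it as $v=v_0+v_1$. It holds $(y_0-y_b,v_0)$ and $(y_b,v_1)$ in two bundles of length $\pi$. It outputs $\varphi_0(v_0)+\varphi_1(v_1)$, for prescribed linear maps $\varphi_0,\varphi_1$.

On an address, the bundle indexed by $y_b$ is nonzero. Call the switch *honest* if the other bundle is zero. An honest switch outputs $\varphi_{y_b}(v)$.

*The basic program.* For each of the $t$ coordinates we use the five stages below. There is one switch for each address bit.

1. Start with $y_0(1,\dots,1)\in\mathbb R^{3G}$. The switch for the bit of $j$ with place value $2^b$ multiplies entry $h$ by $h^{2^b}$ when that bit is set, and acts as the identity otherwise. The honest output is $(h^j)_{h=1}^{3G}$.

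2. Introduce a paid vector $q\in\mathbb R^J$, and equate $(\sum_{j'}q_{j'}h^{j'})_h$ with this output. Any $3G$ columns of the matrix $(h^{j'})$ are independent, by Descartes' rule of signs. So if stage 1 is honest, either $q$ is the $j$th unit vector or $\|q\|_0\ge3G$.

3. Pass $\Theta q$ through the switches for $i$, where $\Theta\in\mathbb R^{K\times J}$ is chosen below. Each switch keeps one half of the entries, so that entry $i$ remains.

4. Equate this entry with $\langle g,z\rangle$, where $z\in\mathbb R^K$ is free and $g$ is chosen below. Let $R$ be the $(3G+K)\times K$ Vandermonde matrix with nodes $1,\dots,3G+K$, reduced modulo a prime $P\in[3G+K,\,6G+2K]$. Any $K$ of its rows are independent modulo $P$, hence over $\mathbb R$. With $\sigma=\lceil\log(KP)\rceil$, impose
$$(Rz)_h=\sum_{b=0}^{\sigma-1}2^b\omega_{hb}.$$
Pay for both $\omega_{hb}$ and $y_0-\omega_{hb}$. A digit $\omega_{hb}$ costs $1$ if it is Boolean, and $2$ otherwise.

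5. Pass $z$ through the switches for $l$ to select $z_l$, and require the result to equal $y_0$.

Let $\Omega$ be the set of $z$ for which at least $K$ entries of $Rz$ are integers in $[0,2^\sigma)$. It is finite and contains $\{0,1\}^K$. Choose $g$ so that $z\mapsto\langle g,z\rangle$ is injective on $\Omega$. Put $\Theta_{ij}=\langle g,z^{ij}\rangle$, where the bit $z^{ij}_l$ records whether $(j,i,l)$ lies in the relevant side of $X$.

*The gap.* Let $N_\omega=t(3G+K)\sigma$ be the number of digits, and put $s=\ell\pi+t+N_\omega$. If $a\in X$, the intended solution costs at most $s$. We claim that if $a\notin X$, every solution costs at least $s+G$.

If some switch is dishonest, at least $\ell+1$ bundles are nonzero. The cost is then at least

$$(\ell+1)(\pi-3G)+N_\omega\ge s+G.$$

Suppose all switches are honest. The nonzero bundles in stage 1 cost exactly $\pi$, and the other nonzero bundles cost at least $\pi-K$. Together they cost at least $\ell\pi-G$. Each vector $q$ costs at least $1$.

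If some $q$ is not the intended unit vector, or at least $3G$ digits are non-Boolean, the total is at least $s-G+3G-1\ge s+G$. In the remaining case, every coordinate has $z\in\Omega$ and $\langle g,z\rangle=\Theta_{ij}$. Hence $z=z^{ij}$, and stage 5 forces $a\in X$. This proves the claim.

*Making the gap exact.* Split the input as $y=y'+y''$. Feed $y'$ to the basic program, and hold $y''$ in a new bundle of length $s'\in\{s,s+G\}$.

On an address, taking $y'=0$ has optimal cost $s'$. If both parts are nonzero, some switch has a nonzero bundle, so the cost is at least $(s'-m+1)+(\pi-3G)\ge s'$. The new value is therefore the minimum of $s'$ and the basic value. The two choices of $s'$ give $\nu$ and $\nu'$.

The bundles determine $y'$ and $y''$. The vectors $q$ contribute at most $k/4$ paid variables. The number of other paid variables, the number of equations, and $s+G$ are all $O(\ell^3K)$. By the choice of $K$, each is at most $r/4$. ∎

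### 8.3 A table for the $\ell_1$ penalty

Linear programs can look up table entries; compare [15]. An $\ell_1$ norm, however, enforces nonnegativity only through an average over many variables. We therefore read the table through a locally decodable code, the Reed–Muller code with its standard line decoder [27].

**Lemma 6.** *Under the hypotheses of Theorem 2(ii), there are numbers*

$$M\ge\max\big(k,\ kr\,e^{-O(\sqrt{\log k}\log\log k)}\big),\qquad 2\le W\le e^{O(\sqrt{\log k})},$$

*with $M\le k^2$, and addresses with the following property. For every box $X$ there is a program with*

$$\nu(\langle a\rangle)=W+\mathbf 1[a\in X].$$

*Its value $\nu$ is a seminorm on $\mathbb R^m$ with Lipschitz constant at most $4W\sqrt m$.*

*Proof.* Choose $J$ as before, and a prime $Q\in[2^{\sqrt{\log k}},2^{1+\sqrt{\log k}}]$. Let $e$ be the largest integer with $Q^{e+4}\le r$, so $1\le e\le\sqrt{\log k}$. Put $h=\lfloor(Q-2)/e\rfloor+1\ge Q/(2e)$.

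A coordinate of $a$ is a pair $(j,\xi)$ with $0\le j<J$ and $\xi\in\{0,\dots,h-1\}^e\subseteq\mathbb F_Q^e$. Thus $M=Jh^e$ has the stated size. Write $j$ and the entries of $\xi$ in binary. Then $\xi=\sum_by_bg_b$ for fixed vectors $g_b\in\mathbb F_Q^e$. This formula assigns a point $\xi$ to every bit string.

By interpolation, there is a polynomial $F_j$ of total degree at most $Q-2$ whose value at each grid point $\xi$ indicates whether $(j,\xi)$ lies in the relevant side of $X$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. Hence

$$F_j(\xi)=-\sum_{i=1}^{Q-1}F_j(\xi+iv)\qquad\text{for all }\xi,v\in\mathbb F_Q^e.\tag{7}$$

*Wires and gates.* A *wire* is a signed measure of total mass $y_0$ on a finite alphabet. The wire of bit $b$ has masses $(y_0-y_b,\,y_b)$. A *gate* is a signed measure on a product of alphabets whose marginals are its input wires. Its output wires are its images under prescribed functions. All these conditions are linear.

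Fix $y\in\{1\}\times\{0,1\}^\ell$. Ordinary evaluation gives every wire a correct value. The *defect* of a wire is its signed mass on the other values.

Consider a gate with negative mass $\eta\ge0$, so that its $\ell_1$ norm is $1+2\eta$. Suppose an output is correct whenever the inputs in a set $S$ are correct, where $|S|\le\ell$. The number of wrong inputs in $S$, minus the indicator of a wrong output, lies in $[0,\ell]$. Integrating this function against the gate gives

$$\operatorname{defect}(\text{output})\le\sum_{i\in S}\operatorname{defect}(\text{input }i)+\ell\eta.\tag{8}$$

*The circuit.* For each of the $t$ coordinates, use the following layers.

1. One gate reads the bits of $j$ and outputs $T_0(v)=F_j(v)$ for all $v\in\mathbb F_Q^e$.
2. For each bit $y_b$ of $\xi$ in turn, a layer of $Q^e$ gates computes $T_b(v)=T_{b-1}(v+y_bg_b)$ from $y_b$, $T_{b-1}(v)$ and $T_{b-1}(v+g_b)$. Call the last table $T$.
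3. Starting from $S_0(v)=0$, for $i=1,\dots,Q-1$, a layer computes $S_i(v)=S_{i-1}(v)-T(iv)$.

By (7), all the wires $S_{Q-1}(v)$ have correct value $F_j(\xi)$. Average these measures into one wire. A final gate, forming its own layer, outputs $1$ if all $t$ such wires have value $1$, and $0$ otherwise. Let $o$ be the mass that its output puts on $1$.

The paid variables are $o$ and the entries of all the gates. Each gate is scaled by $Q\ell$ divided by the number of gates in its layer. The cost is then

$$W+2Q\ell\bar\eta+|o|.$$

Here $W=O(Q^2\ell)$ is $Q\ell$ times the number of layers, and $\bar\eta$ is the sum over layers of the average negative mass.

*The value.* In step 2, apply (8) with $S$ consisting of the control bit and the entry that it selects. The control bit has defect zero. The maps $v\mapsto v+y_bg_b$ and $v\mapsto iv$ are bijections, so we may average (8) over each layer. The average defect of $T$ then enters $Q-1$ times in step 3, and the final defect is at most $Q\ell\bar\eta$.

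If the correct output is $1$, then $o\ge1-Q\ell\bar\eta$, and the cost is at least $W+1$. Otherwise it is at least $W$. Point masses at the correct values attain these bounds.

The gates determine $y$. There are $tJ+Q^t+O(Q^{e+3})\le k/2$ paid variables and $O(Q^{e+2})\le r/2$ equations. Finally, each standard basis vector of $\mathbb R^m$ is a Boolean input or a difference of two. So $\nu(z)\le2(W+1)\|z\|_1$, which gives the Lipschitz bound. ∎

### 8.4 Proof of Theorem 2

Choose $\lfloor r/(2m)\rfloor$ disjoint blocks of $m$ coordinates in $\mathbb R^d$. Reserve $\lfloor r/2\rfloor$ other coordinates for $D_2$. Dictionaries with fewer than $k$ atoms are padded by repetition.

Let $I$ be as in Lemma 4, with $B$ the largest integer such that

$$\beta\le\frac{c_tG}{20r\varepsilon}\quad(p=0),\qquad\qquad\beta\le\frac{c_t}{20W\varepsilon}\quad(p=1).$$

The hypotheses ensure $1\le B\le k\le M$, and $\beta$ is within a constant factor of its bound.

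We construct $Y$ with $N$ distinct nonzero signals, having multiplicities $n_y$. Call $u\in\mathbb R^N$ *large* if at least $N/4$ entries have magnitude at least $1$. We will show that every large $u$, subject to a bound on $\|u\|_\infty$ when $p=1$, has a dictionary with

$$\Big|\sum_yu_yn_y\operatorname{err}_\lambda(y,D)\Big|>2\varepsilon\operatorname{cost}_\lambda(Y,D).\tag{9}$$

This implies both kinds of lower bound. For a coreset, write the total weight of $y$ as $(1+u_y)n_y$. An omitted signal has $u_y=-1$, so (9) forces the size to exceed $3N/4$.

For summaries, take $2^{\Omega(N)}$ subsets of the distinct signals with pairwise Hamming distance at least $N/4$. Keep their multiplicities, and replace the omitted signals by zeros. Applying (9) to the difference of two indicator vectors shows that no two of these inputs can share a summary.

**Case $p=0$.** In every block, place the signals $T\langle a\rangle$ for $a\in I$. Given a block and a program, take the columns of $\binom{D_1}{D_2}$, with $D_1$ in that block. Add the standard basis vectors of the other blocks.

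Only finitely many dictionaries, signals and supports occur. So for large $T$, every optimal code represents its signal exactly. The error is $\lambda\nu(\langle a\rangle)$ in the chosen block and $\lambda\|\langle a\rangle\|_0\le\lambda m$ elsewhere. The total cost is at most $2\lambda r|I|$.

If $u$ is large, Lemma 4 applies in some block and gives a box $X$. By Lemma 5, on addresses,

$$(\nu'_\emptyset-\nu_\emptyset)-(\nu'_X-\nu_X)=G\,\mathbf 1_X.$$

The other blocks cancel in this combination. Hence for one of the four dictionaries, the left side of (9) is at least $\lambda Gc_t|I|/(4\beta)\ge5\varepsilon\lambda r|I|$. This proves (9), with

$$N=\lfloor r/(2m)\rfloor M\beta^2=\Omega(kr^3\varepsilon^{-2}/\log^{11}k).$$

**Case $p=1$.** Let $\Lambda$ be a sufficiently large constant integer power of $k$, and put $L=\lfloor\log n/(3\log\Lambda)\rfloor$. In every block, at each level $h=1,\dots,L$, place the signals $\Lambda^{2h}\langle a\rangle$ for $a\in I$, with multiplicity $\Lambda^{3(L-h)}$. This gives at most $\Lambda^{3L}\le n$ signals. Pad with zeros.

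Fix a block, a level $h$ and a box $X$, and put $\mu=\Lambda^{2h-1/2}$. Take the columns of $\frac\lambda\mu\binom{D_1}{TD_2}$ from Lemma 6. Add $T$ times the standard basis vectors of the other blocks.

As $T\to\infty$, the errors in the other blocks tend to zero. In the chosen block they tend to

$$f(y)=\min_{y'}\|y-y'\|^2+\mu\nu(y').$$

The Lipschitz bound gives

$$\mu\nu(y)-4\mu^2W^2m\le f(y)\le\min(\|y\|^2,\mu\nu(y)).$$

Measure $n_yf(y)$ in units of $\Lambda^{3L+h-1/2}$. The signal with address $\langle a\rangle$ at level $h'$ contributes:

- $W+\mathbf 1[a\in X]$, up to an error of $4W^2m\Lambda^{-1/2}$, if $h'=h$;
- at most $m\Lambda^{h'-h+1/2}$, if $h'<h$;
- at most $(W+1)\Lambda^{h-h'}$, if $h'>h$.

Put $U=4W|I|=k^{O(1)}$. The last two bounds are geometric in $h'$. So we can choose $\Lambda$ independently of $L$, and then a finite $T$, such that all deviations from the main terms $W+\mathbf 1[a\in X]$, including all other levels and blocks, total at most $1/(100U)$.

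In these units, $\operatorname{cost}_\lambda(Y,D)\le2W|I|$. Each signal of the chosen block and level contributes at least $1$. Since the block and level are arbitrary, every $\varepsilon$-coreset has $\|u\|_\infty\le U$. Differences of indicator vectors satisfy this bound too.

Let $u$ be large, with $\|u\|_\infty\le U$. Lemma 4 applies in some block and level and gives a box $X$. Note that $c_t|I|/\beta\ge c_tk\ge1$. The sums in (9) for $X$ and for the empty box differ by at least

$$c_t|I|/\beta-1/50\ge c_t|I|/(2\beta).$$

One of them therefore has magnitude at least $c_t|I|/(4\beta)\ge5\varepsilon W|I|$. This proves (9), with

$$N=L\lfloor r/(2m)\rfloor M\beta^2\ge kr^2\varepsilon^{-2}\log n/\Xi.\qquad∎$$

**Bounded atoms.** Theorem 2 remains true for atoms of norm at most $1$. For $p=0$, the lengths of the atoms are irrelevant. For $p=1$, apply the identity $\operatorname{err}_\lambda(sy,D/s)=s^2\operatorname{err}_\lambda(y,D)$, with $s$ large, to the finitely many dictionaries above.

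## 9 Conclusions

Whether dictionary learning has small multiplicative coresets depends on how sparsity is imposed. A hard limit for each signal can force the coreset to keep the whole input. A penalty allows a size polynomial in $k/\varepsilon$ and at most logarithmic in $n$, in any dimension. For the two standard penalties, the exponents of $k$, $\min(d,k)$ and $1/\varepsilon$ are now determined, as is the dependence on $n$.

The optimal size for constant $\varepsilon$ or constant $d$ remains open. So does the question of whether the factor $\Xi$ in the $\ell_1$ lower bound can be made polylogarithmic.
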